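\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Eigenvectors near a subspace: an elementary proof]{An elementary proof of the encoding theorems for eigenvectors near a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cL$ be a self-adjoint operator with compact resolvent, and let $Q$ be the orthogonal projector onto a closed subspace $W$. Darrow and Ovall showed that, for small real $s$, the eigenvalues of $\cL+\ii sQ$ encode the distances from eigenvectors of $\cL$ to $W$. Their argument rests on the analytic perturbation theory of Rellich and Kato.

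We give a short, self-contained proof of their two encoding theorems, multiple eigenvalues included. One contraction mapping supplies all the required eigenpairs, and one inequality locates the eigenvalues. No resolvent integrals, Puiseux series or results from perturbation theory are used. The argument also sharpens the estimate: if an eigenvalue is separated from the rest of the spectrum by $d$, and $|s|<d/2$, the factor $(1-2|s|/d)^{-1}$ in their bound can be replaced by $1+4s^2/d^2$.
\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

Among the many modes of a vibrating or quantum system, the interesting ones are often singled out by their shape. They may be concentrated in a small region, for instance, or be nearly invariant under a symmetry. Such a requirement says that the mode is close to a linear subspace, and it leads to the following task, posed by Darrow and Ovall~\cite{DO24}:
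\begin{equation}\tag{T}\label{Task}
\parbox{\dimexpr\linewidth-5em}{For a self-adjoint operator $\cL$ with compact resolvent and a closed subspace $W$, list the eigenpairs with eigenvalue in $[a,b]$ whose unit eigenvector is within $\delta^*$ of $W$.}
\end{equation}
Following the work of Ovall and Reid~\cite{OR23} on spatial localization, they pass to $\cL(s)=\cL+\ii sQ$, where $Q$ is the orthogonal projector onto $W$. Their main result is that an eigenvalue $\lambda$ whose eigenvectors are near $W$ moves to a point near $\lambda+\ii s$. This ``encoding'' result has an asymptotic form~\cite[Theorem 2.4]{DO24}, which follows an orthonormal basis of the eigenspace as $s\to0$, and a quantitative form~\cite[Theorem 2.5]{DO24}, which holds when $|s|$ is less than half the spectral gap at $\lambda$.

The difficulty is that $\cL(s)$ is generally not normal, so a small residual does not by itself give an equally close eigenvalue. (The brief argument for Theorem 2.2 in the 2021 preprint of~\cite{OR23} treats $\cL(s)$ as normal, and is therefore not available here.) Darrow and Ovall obtain their eigenpairs from Theorems 1.7, 1.8, 2.6 and 3.9 of~\cite[Chapter VII]{Kat95}, and then derive the quantitative bound from a chain of reduced-resolvent estimates. The cited results include Rellich's theorem on analytic eigenvectors~\cite{Rel37}, whose classical proof uses Puiseux series. Alekseevsky, Kriegl, Losik and Michor~\cite[Theorem 7.6]{AKLM98} and Parusi\'nski and Rond~\cite{PR20} diagonalize families of matrices by successive splitting; see~\cite[Section 2]{PR23} for a survey. To apply such results to $\cL$, one must first reduce the problem to finite dimensions. In the study of spectral pollution, Strauss~\cite{Str13} and Hinchcliffe and Strauss~\cite{HS14} also perturb by $\ii Q$. Theorem 4.6 of~\cite{HS14} gives a quadratic eigenvalue estimate, with an unspecified constant, as the projectors tend strongly to the identity. Its proof uses resolvent bounds and a homotopy of spectral projectors.

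In this note we prove both encoding theorems directly from the spectral theorem and the contraction principle. Two things make the proof short. First, a single contraction (Proposition~\ref{Graph}) performs the reduction to finite dimensions, carries out every later splitting, and produces an eigenvector for the whole range of $s$. The perturbation in it need not be self-adjoint, so no orthonormal frames have to be built along the way. Second, an inequality valid for \emph{every} eigenpair of $\cL(s)$ (Proposition~\ref{Location}) replaces the resolvent estimates, and gives a better bound.

The tools have a long history. Finding an invariant subspace as the graph of a solution to a quadratic equation goes back to Bloch~\cite{Blo58} and Stewart~\cite{Ste71}. Removing the scalar part of a matrix family and dividing by a power of the parameter is the idea of Kato's reduction process~\cite[Chapter II, Section 2.3]{Kat95} and of~\cite{AKLM98,PR20}. Our contribution is the inequality~\eqref{KeyInequality} and the way these ideas are combined with it. Everything we use from them is proved below.

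Section~\ref{Theory} contains all the proofs. For completeness it includes the ``decoding'' theorem~\cite[Theorem 2.6]{DO24}, and it records two small corrections to the statements in~\cite{DO24}: a missing factor of $s$, and a missing hypothesis in one residual identity. Section~\ref{Algorithm} draws consequences for the algorithm of~\cite{DO24}, and Section~\ref{Illustrations} gives two examples.

\section{Theoretical Results}\label{Theory}

Let $\cH$ be a complex Hilbert space, with inner product linear in the first argument, and let $\cL$ be a self-adjoint operator on $\cH$ with compact resolvent. Let $Q$ be the orthogonal projector onto a closed subspace $W$, and put $R=I-Q$. For $v\ne0$ and $s\in\RR$, set
\[
\delta(v)=\frac{\|Rv\|}{\|v\|}~,\qquad \tau(v)=\frac{\|Qv\|}{\|v\|}~,\qquad \cL(s)=\cL+\ii sQ~,
\]
with $\Dom(\cL(s))=\Dom(\cL)$. Fix an eigenvalue $\lambda$ of $\cL$. Write $E$ for its eigenspace, which has finite dimension $m$, and $P$ for the orthogonal projector onto $E$. Finally, let
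\[
d=\dist(\lambda,\Spec(\cL)\setminus\{\lambda\})~,\qquad
D=\max_{0\ne\psi\in E}\delta(\psi)=\|RP\|=\|PR\|~.
\]
The distance to the empty set is $\infty$, and $1/\infty=0$.

Given operators $T(z)$ with a common domain, defined for complex $z$ near $0$, we say that a finite-dimensional subspace $F$ \emph{persists under $T$} if there are linear maps $\Phi(z):F\to\Dom(T)$ and $M(z):F\to F$, holomorphic near $0$, such that
\begin{equation}\label{Persist}
T(z)\Phi(z)=\Phi(z)M(z)~,\qquad \Phi(0)u=u\quad(u\in F)~.
\end{equation}
Holomorphy of $\Phi$ refers to the norm of the ambient Hilbert space.

\begin{proposition}\label{Graph}
Let $A$ be a self-adjoint operator on a Hilbert space. Let $F$ be the eigenspace of an eigenvalue of finite multiplicity that lies at distance $g>0$ from the rest of $\Spec(A)$, and let $J$ be the inclusion map of $F$.
\begin{enumerate}
\item[(a)] If $B$ is bounded and $\alpha=4\|B\|/g<1$, there are linear maps $X:F\to F^\perp\cap\Dom(A)$ and $M:F\to F$ with
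\[
(A+B)(J+X)=(J+X)M~,\qquad \|X\|\le\alpha~.
\]
\item[(b)] If $B(z)$ is a holomorphic family of bounded operators with $B(0)=0$, then $F$ persists under $A+B(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
After a shift, the eigenvalue is $0$. Let $\Pi$ be the orthogonal projector onto $F$. The spectral theorem gives an operator $S$ with range in $F^\perp\cap\Dom(A)$ such that $AS=I-\Pi$ and $\|S\|\le1/g$. On the closed unit ball of linear maps $X:F\to F^\perp$, consider
\[
f(X)=S\,(X\Pi-I)\,B\,(J+X)~.
\]
Both factors involving $X$ have norm at most $2$, so $\|f(X)\|\le\alpha$. Changing these factors one at a time gives $\|f(X)-f(Y)\|\le\alpha\|X-Y\|$. Hence $f$ has a fixed point $X$, with $\|X\|\le\alpha$ and range in $\Dom(A)$. For $\Phi=J+X$ we have
\[
A\Phi=AX=(I-\Pi)(X\Pi-I)B\Phi=\Phi\,\Pi B\Phi-B\Phi~,
\]
which is (a) with $M=\Pi B\Phi$.

For (b), take a disk about $z=0$ on which $\alpha\le1/2$. There the iterates $f^n(0)$ are holomorphic in $z$ and converge uniformly. Thus $X(z)$ and $M(z)$ are holomorphic, and $X(0)=0$ because $B(0)=0$.
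\end{proof}

The next result requires neither a spectral gap nor a restriction on $s$.

\begin{proposition}\label{Location}
Let $(\mu,\phi)$ be any eigenpair of $\cL(s)$, and put $\eta=\lambda+\ii s-\mu$. Then
\begin{gather}
\eta\,P\phi=\ii s\,PR\phi~,\label{KeyIdentity}\\
|\eta|\,\|P\phi\|^2\le|s|\,D^2\,\|\phi\|^2~.\label{KeyInequality}
\end{gather}
\end{proposition}

\begin{proof}
The eigenvalue equation reads $(\cL-\lambda)\phi=\ii sR\phi-\eta\phi$. Applying $P$ gives~\eqref{KeyIdentity}. Pairing with $\phi$ and taking imaginary parts gives $s\|R\phi\|^2=\Im\eta\,\|\phi\|^2$. Since $PR\phi=(PR)R\phi$, it follows that
\[
|\eta|^2\|P\phi\|^2\le s^2D^2\|R\phi\|^2\le|s|\,D^2\,|\eta|\,\|\phi\|^2~.
\]
Divide by $|\eta|$; if $\eta=0$, there is nothing to prove.
\end{proof}

We can now prove the two encoding theorems. The first is~\cite[Theorem 2.4]{DO24}. In the middle term of~\eqref{SmallS} we have restored a factor of $s$ that is omitted in the printed statement.

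\begin{theorem}\label{Asymptotic}
There are an orthonormal basis $\psi_1,\dots,\psi_m$ of $E$ and, for small $|s|$, eigenpairs $(\mu_j(s),\phi_j(s))$ of $\cL(s)$ such that $\mu_j(s)\to\lambda$ and $\phi_j(s)\to\psi_j$ as $s\to0$. Every such family satisfies
\begin{equation}\label{Limit}
\lim_{s\to0}\frac{\lambda+\ii s-\mu_j(s)}{\ii s}=\delta^2(\psi_j)~.
\end{equation}
For all sufficiently small $|s|$,
\begin{equation}\label{SmallS}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le|s|\min_{1\le j\le m}\delta(\psi_j)\le|s|\,D~.
\end{equation}
If $\lambda$ is simple, with eigenvector $\psi$, this bound is $|s|\,\delta(\psi)$.
\end{theorem}

\begin{proof}
Put $T(z)=\cL+zQ$. We show by induction on $\dim F$ that every nonzero subspace $F\subset E$ that persists under $T$ has an orthonormal basis of vectors $\phi(0)$, where each $\phi(z)$ belongs to a holomorphic eigenpair of $T(z)$. Since $E$ itself persists by Proposition~\ref{Graph}(b), setting $z=\ii s$ will give the first assertion. The eigenvalues tend to $\lambda$ because $\phi(0)\in E$.

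Take $\Phi$ and $M$ as in~\eqref{Persist}, and let $p(z)=\tr M(z)/\dim F$. If $M=pI$ near $0$, as happens when $\dim F=1$, then $(p(z),\Phi(z)u)$ is an eigenpair for each nonzero $u\in F$ and small $z$. Any orthonormal basis of $F$ will then do. Otherwise, for some integer $k\ge0$,
\[
M(z)=p(z)I+z^kN(z)~,\qquad N(0)\ne0~,\qquad \tr N(0)=0~,
\]
with $N$ holomorphic. For small real $x\neq0$, the map $\Phi(x)$ is injective, so the eigenvalues of $M(x)$ are eigenvalues of the self-adjoint operator $T(x)$. Hence $p(x)$ is real, and so is
\[
\ip{\Phi(x)N(x)u}{\Phi(x)u}=x^{-k}\ip{(T(x)-p(x))\Phi(x)u}{\Phi(x)u}\qquad(u\in F)~.
\]
Letting $x\to0$ shows that $N(0)$ is self-adjoint. As it is nonzero and traceless, its eigenspaces split $F$ orthogonally into smaller subspaces. By Proposition~\ref{Graph}(b), each of these persists under $N$, say with $N\Phi_1=\Phi_1M_1$. It then persists under $T$, because
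\[
T\,\Phi\Phi_1=\Phi\,(pI+z^kN)\,\Phi_1=\Phi\Phi_1\,(pI+z^kM_1)~.
\]
Applying the induction hypothesis to each of these subspaces completes the induction.

For any family as in the statement, pairing~\eqref{KeyIdentity} with $\psi_j$ gives
\[
\frac{\lambda+\ii s-\mu_j(s)}{\ii s}=\frac{\ip{R\phi_j(s)}{\psi_j}}{\ip{\phi_j(s)}{\psi_j}}\longrightarrow\delta^2(\psi_j)~.
\]
Choose $j$ to minimize $\delta(\psi_j)$. If $0<\delta(\psi_j)<1$, then $\delta^2(\psi_j)<\delta(\psi_j)$, and~\eqref{SmallS} follows from this limit. If $\delta(\psi_j)$ is $0$ or $1$, then $\psi_j$ is an eigenvector of $\cL(s)$ with eigenvalue $\lambda+\ii s$ or $\lambda$, respectively, and~\eqref{SmallS} holds for all $s$.
\end{proof}

The second theorem contains~\cite[Theorem 2.5]{DO24}, which is the outer inequality in~\eqref{Bound} together with the final assertion. Its proof does not use Theorem~\ref{Asymptotic}.

\begin{theorem}\label{Quantitative}
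If $|s|<d/2$, then
\begin{equation}\label{Bound}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le|s|\,D^2\Big(1+\frac{4s^2}{d^2}\Big)\le\frac{|s|\,D^2}{1-2|s|/d}~.
\end{equation}
Moreover, $\dist(\lambda+\ii s,\Spec(\cL(s)))\le|s|\,D$ whenever $|s|\le(1-D)d/2$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{Graph}(a) with $A=\cL$, $F=E$ and $B=\ii s(Q-\frac12I)$. Here $\|B\|=|s|/2$, so $\alpha=2|s|/d<1$. Let $u\in E$ be an eigenvector of $M$. Then $\phi=u+Xu$ is an eigenvector of $A+B$, and hence of $\cL(s)$, with
\[
P\phi=u~,\qquad \|\phi\|^2\le(1+\alpha^2)\|u\|^2~.
\]
Now~\eqref{KeyInequality} gives the first inequality in~\eqref{Bound}. The second holds because $1+\alpha^2\le1/(1-\alpha)$.

Suppose that $|s|\le(1-D)d/2$. If $D>0$, then $\alpha\le1-D<1$, and~\eqref{Bound} gives the bound $|s|D$. If $D=0$, then $\lambda+\ii s$ is itself an eigenvalue of $\cL(s)$.
\end{proof}

This completes the proof of the encoding theorems. We turn to the passage in the opposite direction, from $\cL(s)$ to $\cL$~\cite[Theorem 2.6]{DO24}. The original proof is already elementary, and what follows only condenses the arguments of~\cite{OR23,DO24}. When $\cH$ is the complexification of a real Hilbert space, we call an operator \emph{real} if it commutes with complex conjugation. For $\Lambda\subset\Spec(\cL)$, let $E(\Lambda)$ be the corresponding spectral subspace.

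\begin{theorem}\label{Decoding}
Let $s\ge0$, let $(\mu,\phi)$ be an eigenpair of $\cL(s)$, and write $\delta=\delta(\phi)$ and $\tau=\tau(\phi)$. Then $\Im\mu=s\tau^2$, $\|(\cL-\Re\mu)\phi\|=s\delta\tau\|\phi\|$, and
\[
\dist(\Re\mu,\Spec(\cL))\le s\delta\tau~,\qquad s\delta^2\le\dist(\mu,\Spec(\cL+\ii s))\le s\delta~.
\]
If $\Lambda\subset\Spec(\cL)$ contains a point of $\Spec(\cL)$ nearest to $\Re\mu$, then
\[
\frac{\dist(\phi,E(\Lambda))}{\|\phi\|}\le\frac{s\delta\tau}{\dist(\Re\mu,\Spec(\cL)\setminus(\Lambda\cup\{\Re\mu\}))}~.
\]
If both $\cL$ and $Q$ are real, then
\begin{equation}\label{RealResidual}
\|(\cL-\Re\mu)\Re\phi\|^2=s^2\big(\tau^4\|R\,\Im\phi\|^2+\delta^4\|Q\,\Im\phi\|^2\big)~.
\end{equation}
\end{theorem}

\begin{proof}
Pairing the eigenvalue equation with $\phi$ gives $\Im\mu=s\tau^2$. Since $\delta^2+\tau^2=1$, the equation becomes
\[
(\cL-\Re\mu)\phi=\ii s\,(\tau^2R\phi-\delta^2Q\phi)~.
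\]
The two terms on the right are orthogonal, so this vector has norm $s\delta\tau\|\phi\|$. When $\cL$ and $Q$ are real, taking real parts first gives~\eqref{RealResidual}. By the spectral theorem,
\[
\dist(\Re\mu,\Spec(\cL)\setminus\Lambda)\,\dist(\phi,E(\Lambda))\le s\delta\tau\|\phi\|
\]
for every proper subset $\Lambda$ of $\Spec(\cL)$. The empty set gives $\dist(\Re\mu,\Spec(\cL))\le s\delta\tau$. For $\Lambda$ as in the statement, $\Re\mu\notin\Spec(\cL)\setminus\Lambda$, and we obtain the eigenvector bound, which is trivial if $\Lambda=\Spec(\cL)$. Finally,
\[
\dist(\mu,\Spec(\cL+\ii s))^2=\dist(\Re\mu,\Spec(\cL))^2+s^2\delta^4
\]
lies between $s^2\delta^4$ and $s^2\delta^2\tau^2+s^2\delta^4=s^2\delta^2$.
\end{proof}

\begin{remark}[Real Projectors]
In~\cite{DO24}, the identity~\eqref{RealResidual} is stated without a hypothesis on $Q$, since Proposition 2.3 there asserts that $Q$ is always real. That is true only when $W$ is invariant under conjugation, and the hypothesis cannot be dropped. Take $\cL=0$ on $\CC^2$, $\phi=(1,\ii)$ and $W=\operatorname{span}\{\phi\}$. The left side of~\eqref{RealResidual} is then $0$, while the right side is $s^2/2$. The encoding theorems are unaffected.
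\end{remark}

\section{Consequences for the Algorithm Template}\label{Algorithm}

The template of~\cite{DO24} addresses~\eqref{Task} by fixing $s>0$ and searching for eigenvalues of $\cL(s)$ within $s\delta^*$ of the segment $[a,b]+\ii s$. Suppose that $\lambda\in[a,b]$ and $D\le\delta^*$. For a simple eigenvalue, this says just that the eigenvector meets the tolerance. By Theorem~\ref{Quantitative}, for every $s<d/2$ there is an eigenvalue of $\cL(s)$ within $2s(\delta^*)^2$ of the segment. When $\delta^*<1/2$, this is a smaller search region, and it is valid on the whole range $0<s<d/2$.

For a multiple eigenvalue, it may be that only some of the eigenvectors meet the tolerance. Dividing~\eqref{KeyIdentity} by $\ii s$ and letting $s\to0$ gives $PR\psi_j=\delta^2(\psi_j)\psi_j$. Thus $\delta^2(\psi)$ is a convex combination of the numbers $\delta^2(\psi_j)$ for every nonzero $\psi\in E$, and the minimum in~\eqref{SmallS} is the minimum of $\delta$ over the whole eigenspace. The original search region therefore contains an eigenvalue of $\cL(s)$ once $s$ is small enough. We claim no explicit threshold for $s$ in this case.

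\section{Illustrations}\label{Illustrations}

\begin{example}[Two Levels]\label{TwoLevels}
Let $\cL=\operatorname{diag}(0,d)$ on $\CC^2$, let $W$ be spanned by $(1,1)$, and take $\lambda=0$. Then $D^2=1/2$, and the eigenvalues of $\cL(s)$ are $\frac12\big(d+\ii s\pm\sqrt{d^2-s^2}\big)$. As $s\to0$,
\[
\dist(\ii s,\Spec(\cL(s)))=|s|\,D^2\Big(1+\frac{s^2}{8d^2}+O(s^4/d^4)\Big)~.
\]
So the correction $4s^2/d^2$ in~\eqref{Bound} has the right order. We make no claim that the constant $4$ is optimal.
\end{example}

\begin{example}[Splitting at Second Order]
Take the direct sum of two copies of Example~\ref{TwoLevels}, with different gaps $d_1$ and $d_2$. Now $\lambda=0$ is a double eigenvalue, and $PR$ acts on $E$ as $\frac12I$, so first-order information does not select a basis. The perturbed eigenvalues $\frac12\ii s+s^2/(4d_j)+O(s^4)$ are nevertheless distinct for small $s\ne0$. Each of $\psi_1,\psi_2$ must therefore lie in one of the two summands. This is why the proof of Theorem~\ref{Asymptotic} uses the first non-scalar Taylor coefficient of $M$, which here occurs at $k=2$.
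\end{example}

\section{Concluding Remarks}\label{Conclusions}

Both encoding theorems of Darrow and Ovall follow from the contraction of Proposition~\ref{Graph} and the computation in Proposition~\ref{Location}. Compactness of the resolvent entered their proofs only to ensure that $\lambda$ is isolated and has finite multiplicity. Theorems~\ref{Asymptotic} and~\ref{Quantitative} therefore hold for any such eigenvalue of any self-adjoint operator, including one in a gap of the essential spectrum.

\end{document}
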